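# Hardness and Approximation of Requirement Cut on Minor-Free Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The *requirement cut* problem asks for a cheapest set of edges in an $n$-vertex graph whose removal breaks each of $g$ vertex groups $X_i$ into at least $r_i$ components. Its approximability on trees is $\Theta(\log g)$. We show that a single logarithm is already out of reach on series-parallel graphs, and hence on planar graphs. Unless P = NP, there is no $O(\log (ng))$ approximation on these graphs. Unless NP has quasi-polynomial time algorithms, the ratio must be $\Omega(\log (ng)\cdot\log\log (ng))$. Under the same two assumptions, the *Steiner ratio* problem on series-parallel graphs has no constant approximation and no $o(\log\log n)$ approximation, respectively.

We also show that this hardness needs large requirements. For every fixed $h$, we give a randomized $O(\log R\cdot\log g)$ approximation algorithm on $K_h$-minor-free graphs, where $R=\max_i r_i$. For bounded $R$, which includes Steiner multicut, this is optimal up to a constant factor.

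## 1 Introduction

Many cut problems become easier by a logarithmic factor when the graph excludes a fixed minor. Multicut and uniform sparsest cut are the standard examples [12]. This paper asks whether the same holds when the objects to be separated are groups of vertices rather than pairs.

**Requirement cut:** We are given a graph $G=(V,E)$ with non-negative edge costs $c_e$, groups $X_1,\dots,X_g\subseteq V$, and requirements $r_i\le |X_i|$. A set of edges is feasible if, after its removal, each $X_i$ meets at least $r_i$ components. Nagarajan and Ravi [16] introduced the problem and gave an $O(\log n\cdot\log(gR))$ approximation. They also proved $\Omega(\log g)$ hardness on stars. Gupta, Nagarajan and Ravi [9] obtained $O(\log g)$ on trees and $O(\log |\bigcup_i X_i|\cdot\log g)$ in general. Schwartz and Sharoni [19] improved on this for small groups.

**Steiner multicut:** This is the case where every requirement is 2, studied by Klein et al. [13]. The hardness on stars already applies to it.

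**Steiner ratio:** Here one seeks a single cut that minimizes its cost divided by the number of groups it splits. This is the greedy step for requirement cut, and it has an $O(\log n)$ approximation [16]. With groups of size two it is sparsest cut, which has a 2-approximation on graphs of bounded treewidth [10]. We call an instance *rooted* if all groups share a vertex.

**Sparse graphs:** Nagarajan and Ravi asked for better guarantees on planar graphs, and suggested the Steiner ratio problem as a route. Mallek and Simonov [15] asked which graph classes allow a single logarithm. They obtained $O(\log g)$ for series-parallel graphs of bounded depth.

The table compares these bounds with ours. All our lower bounds hold on series-parallel graphs, and in the form shown they assume that NP has no quasi-polynomial time algorithms.

| Problem on $K_h$-minor-free graphs | Earlier bounds | This paper |
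|---|---|---|
| Requirement cut | $\Omega(\log g)$ [16], $O(\log n\cdot\log g)$ [9] | $\Omega(\log g\cdot\log\log g)$, $O(\log R\cdot\log g)$ |
| Steiner multicut | as above | $O(\log g)$ |
| Steiner ratio | $O(\log n)$ [16] | $\Omega(\log\log n)$ |
| Rooted Steiner ratio | $O(\log n)$ [16] | $O(1)$ |

### 1.1 Our Results and Paper Outline

Our main result is that requirement cut on series-parallel graphs is harder to approximate than set cover. For every constant $C$, a $C\log(ng)$ approximation is NP-hard. A quasi-polynomial version of the reduction gives hardness $\Omega(\log(ng)\cdot\log\log(ng))$. Thus the $O(\log g)$ guarantee for treewidth one fails at treewidth two. The earlier lower bound was $\Omega(\log g)$ even for general graphs.

The proof is in Section 2, and it passes through the Steiner ratio problem. We start from a tree construction like that of Halperin and Krauthgamer [11] for group Steiner tree. A solution to that problem must be connected to the root, which an undirected cut need not be. We enforce connectivity by replacing edges with copies of a gadget, an amplification method used in [1, 10]. The gadget carries two cost functions. Its edge costs penalize disconnected solutions. Its *tolls* measure the weight of the tree, and are paid by losing later rounds of the recursion.

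Sections 3 and 4 give the algorithms for $K_h$-minor-free graphs, with $h$ fixed. Section 3 constructs a polynomial-size family of cuts that contains a constant-factor solution to every rooted Steiner ratio instance with a given graph and root. Section 4 uses it to break each group into more than $(1-\epsilon)r_i$ components, at cost $O(\log(1/\epsilon)\cdot\log g)$ times the optimum. Taking $\epsilon=1/R$ meets the requirements exactly.

Throughout, $c(A,B)$ is the cost of the edges between $A$ and $B$, and $\partial S=c(S,V\setminus S)$. A set $S$ *splits* $X$ if it contains some but not all of $X$. The cost of a partition is the cost of the edges joining different parts. We assume $g,R\ge2$, and groups may be repeated.

## 2 Hardness on series-parallel graphs

We reduce from the gap version of three-dimensional matching.

**Theorem 1 ([17])** *There are constants $b\ge2$ and $\eta<1$ for which the following is NP-hard. Given $N$ elements and $m$ triples, with each element in at least one and at most $b$ triples, distinguish between:*

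- *YES: some of the triples partition the elements;*
- *NO: every family of disjoint triples covers at most $\eta N$ elements.*

Fix such an instance and an integer $H\ge2$. Set
$$q=3m/N\in[1,b],\qquad W=b^{H+1},\qquad k=HW .$$
Hidden constants in this section depend only on the cited theorems, and not on $H$.

### 2.1 A covering problem on trees

Take the complete $m$-ary tree of height $H$, and index the children of each node by the triples. Define a random set of *reached* nodes as follows. The root is reached. Each reached internal node picks an independent uniform element, and reaches the children whose triples contain that element.

A node $v$ at depth $j$ is reached with probability $\omega(v)=(3/N)^j$. At most $W$ nodes are reached, so the process can be driven by a uniform *seed* in $[N]^W$.

In the YES case, let $T^*$ be the subtree that uses only the triples of a fixed partition. It always contains a reached leaf, and $\omega(T^*)=H+1$. We show that in the NO case, a subtree containing the root needs weight $\Omega(H^2)$ to contain a reached leaf with constant probability. The first step concerns one node.

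**Claim 1** *There are constants $\eta'<1$ and $C\ge1$ such that the following holds in the NO case. Give each triple $i$ a value $f_i\in[0,1]$. For a uniform element $u$, let*
$$f=E_u\Big[1-\prod_{i\ni u}(1-f_i)\Big],\qquad F=E_u\sum_{i\ni u}f_i,\qquad Q=E_u\sum_{i\ni u}f_i^2 .$$
*Then $f^2\le \eta' Q+C(F-f)$.*

**Proof:** Let $\mu\ge\mu'$ be the two largest values among the triples containing $u$, with $\mu'=0$ if there is only one. We have $1-\prod_{i\ni u}(1-f_i)\le\sum_{i\ni u}f_i-\mu\mu'$. Hence $F-f\ge E[\mu'^2]$, and so $E[\mu']\le\sqrt{F-f}$. Also $f\le E[\mu]+bE[\mu']$.

Fix $\theta\ge0$ and consider the triples with $f_i>\theta$. Discard those containing an element that is covered at least twice. The discarded triples cover at most $3bN\Pr[\mu'>\theta]$ elements, and the remaining ones are disjoint. Therefore
$$\Pr[\mu>\theta]\le\psi(\theta)+3b\Pr[\mu'>\theta],\qquad\text{where }\psi(\theta)=\min\{\eta,\Pr[\mu>\theta]\}.$$
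Since $\int_0^\theta\psi\le\eta\theta$,
$$\Big(\int_0^1\psi\Big)^2\le\eta\int_0^1 2\theta\,\psi(\theta)\,d\theta\le\eta E[\mu^2]\le\eta Q .$$
Combining these bounds gives $f\le\sqrt{\eta Q}+4b\sqrt{F-f}$. Now square, using $(x+y)^2\le(1+\xi)x^2+(1+1/\xi)y^2$ with $\xi>0$ chosen so that $\eta'=(1+\xi)\eta<1$. ■

An *orphan* of a node set $T$ is a non-root node of $T$ whose parent is not in $T$.

**Lemma 1** *In the NO case, there is $\delta=O(1/H^2)$ such that every node set $T$ satisfies*
$$\Pr[T\text{ contains a reached leaf}]\le\delta\,\omega(T)+\sum_{v\text{ orphan of }T}\omega(v).$$

**Proof:** Let $T^\circ$ consist of the nodes of $T$ whose ancestors all lie in $T$. A leaf of $T\setminus T^\circ$ is reached only if some orphan is reached. So it suffices to bound the probability of reaching a leaf of $T^\circ$, which we may assume is positive.

Let $f(v)$ be the probability of reaching a leaf of $T^\circ$ in the subtree of $v$, given that $v$ is reached. Summing over the nodes of $T^\circ$ at depth $j$, define
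$$n_j=\sum\omega(v),\qquad F_j=\sum\omega(v)f(v),\qquad Q_j=\sum\omega(v)f(v)^2 .$$
Apply Claim 1 to the children of each node at depth $j$, and add the inequalities with weights $\omega(v)$. This gives $Q_j\le\eta'Q_{j+1}+C(F_{j+1}-F_j)$.

Put $U_j=CF_j+Q_j$, and note that $U_j\le(C+1)F_j$. By Cauchy–Schwarz,
$$U_{j+1}-U_j\ge(1-\eta')Q_{j+1}\ge(1-\eta')\frac{F_{j+1}^2}{n_{j+1}}\ge c_0\frac{U_{j+1}^2}{n_{j+1}},\qquad c_0=\frac{1-\eta'}{(C+1)^2}.$$
It follows that $1/U_j-1/U_{j+1}\ge c_0/n_{j+1}$. Summing over $j$,
$$\frac1{U_0}\ge c_0\sum_{j=1}^H\frac1{n_j}\ge\frac{c_0H^2}{\omega(T)} .$$
The probability in question is $F_0\le U_0$, so we may take $\delta=1/(c_0H^2)$. ■

### 2.2 The Steiner ratio problem

We turn the tree into a gadget $\Gamma$ with two new vertices $s$ and $t$. Each edge gets a cost and a toll. Let $\tau_j=\sum_{0\le i<j}q^i$.

- A node at depth $j$ is joined to its parent by an edge of cost $m^{-j}$ and toll $\tau_j$. For the root, this edge goes to $t$.
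- The vertex $s$ is joined to every leaf by an edge of cost $m^{-H}$ and toll $\tau_{H+1}$.

The gadget is series-parallel with terminals $s,t$, and all tolls are at most $W$. For the analysis, orient the edges from $s$ towards $t$. The costs then form a unit flow: the cost of an edge is the probability that it lies on the directed path through a uniformly random leaf.

Let $X$ be the random group consisting of $s$ and the reached leaves. For a vertex set $S$ of $\Gamma$, let $\mathrm{toll}(S)$ be the sum of cost times toll over the edges cut by $S$. Let $\chi(S)$ be 1 if $S$ separates $s$ from $t$, and 0 otherwise. The unit flow shows that $\partial S\ge\chi(S)$.

**Claim 2** *In the YES case, $S^*=T^*\cup\{t\}$ always splits $X$, and it has $\partial S^*=1$ and $\mathrm{toll}(S^*)=H+1$. In the NO case, every $S$ satisfies*
$$\Pr[S\text{ splits }X]\le\delta\cdot\mathrm{toll}(S)+W(\partial S-\chi(S)).$$

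**Proof:** A node $v$ at depth $j$ has $\omega(v)=m^{-j}(\tau_{j+1}-\tau_j)$. So for any set $T$ of tree nodes, $\omega(T)$ is the sum of cost times toll over the edges entering $T$, minus the same sum over the edges leaving $T$. The only edge leaving $T^*$ has toll 0, and no edge leaves $S^*$. This proves the first statement.

The second statement is unchanged by complementing $S$, so assume $s\notin S$. Let $T$ be the set of tree nodes in $S$. Every edge entering $T$ is cut, so $\omega(T)\le\mathrm{toll}(S)$. The parent edge of an orphan $v$ leaves $S$ and costs at least $\omega(v)/W$. By flow conservation, the edges leaving $S$ cost $(\partial S-\chi(S))/2$ in total. Now apply Lemma 1. ■

Next we build graphs $G_0,\dots,G_k$ in which every edge has a *debt*. An edge is *live* if its debt is at most $\ell=2k(H+1)$, and *dead* otherwise. The graph $G_0$ is a single edge $(s,t)$ of cost 1 and debt 0.

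To obtain $G_i$ from $G_{i-1}$, replace each live edge $e$ by a copy $\Gamma_e$ of the gadget, respecting orientation. The costs in $\Gamma_e$ are multiplied by $c_e$. The debt of an edge of $\Gamma_e$ is its toll plus the debt of $e$. Dead edges are kept as they are.

The final graph $G=G_k$ is series-parallel, and all debts are at most $\ell+W$. Let $X_e$ be the copy of $X$ in $\Gamma_e$. Summing over the edges replaced in all rounds, define
$$D(S)=\sum_e c_e\Pr[S\text{ splits }X_e].$$

**Lemma 2** *In the NO case, $D(S)\le O(k/H)\cdot\partial S$ for every vertex set $S$ of $G$. In the YES case, there is a set $S$ separating $s$ from $t$ such that:*

1. *its cut has cost 1 in every $G_i$;*
2. *it splits every outcome of $X_e$ whenever it separates the ends of $e$;*
3. *the dead edges of $G$ that it cuts cost at most $1/H$ in total.*

*In particular, $D(S)\ge k/2$.*

**Proof:** In the NO case, we follow two quantities through the replacements. The first is the cost of the cut. The second is the sum of cost times debt over the cut edges.

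Let $S_e$ be the restriction of $S$ to $\Gamma_e$, viewed in the unscaled gadget. Replacing $e$ increases the first quantity by $c_e(\partial S_e-\chi(S_e))$, and the second by at least $c_e\,\mathrm{toll}(S_e)$. Their final values are $\partial S$ and at most $(\ell+W)\partial S$. By Claim 2,
$$D(S)\le\big(\delta(\ell+W)+W\big)\partial S=O(k/H)\cdot\partial S .$$

In the YES case, start from $S=\{t\}$. When a cut edge is replaced, add the copy of $T^*$ to $S$. When an uncut edge is replaced, put the new vertices on the same side as its ends. Cut edges always enter $S$, so Claim 2 gives properties 1 and 2.

Now pick a cut edge of $G_i$ with probability equal to its cost. Its debt is distributed as a sum of $i$ independent tolls, stopped once it exceeds $\ell$. Each toll lies in $[0,W]$ and has mean $H+1$. By Chebyshev's inequality, a sum of $k$ such tolls exceeds $\ell$ with probability at most
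$$\frac{kW(H+1)}{k^2(H+1)^2}\le\frac1H .$$
This is property 3. Each of the $k$ rounds therefore contributes at least $1-1/H$ to $D(S)$. ■

To form a Steiner ratio instance, include each $X_e$ with multiplicity $c_em^{Hk}$ for every seed. These multiplicities are integers, and the number of groups split by $S$ is proportional to $D(S)$. So the optimal ratios in the two cases differ by a factor $\Omega(H)$.

The graph $G$ has at most $(3m^H)^k$ edges and $k=2^{O(H)}$, so the construction takes time $N^{2^{O(H)}}$. This is polynomial for constant $H$. For $H=\lceil\log\log N\rceil$ it is quasi-polynomial, and then $\log\log n=O(H)$. We obtain the following.

**Theorem 2** *On series-parallel graphs, the Steiner ratio problem is NP-hard to approximate within any constant. There is $c>0$ such that it has no polynomial time $c\log\log n$ approximation on these graphs, unless NP has quasi-polynomial time algorithms.*

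### 2.3 Hardness of requirement cut

Large requirements can express a disjunction. Suppose a group is a union of $p$ *fragments* that lie in $p$ different components of the graph, and its requirement is $p+1$. Then it is satisfied exactly when some fragment is separated. We use this to multiply the gap of Lemma 2 by the gap of set cover.

Let $M=(H+2)^k$. A *block* is the disjoint union of $M$ copies of $G$ and some isolated *spare* edges. There is one spare edge, of cost $HMc_e$, for each dead edge $e$ of $G$.

A *test* is specified by a number $i\in\{0,\dots,k-1\}$, leaves $y_1,\dots,y_k$ of the tree, a seed, and a shift $\sigma\in\mathbb Z_M$. It defines an $s$-$t$ path in $G_i$ as follows. Start from the edge of $G_0$. In round $j\le i$, replace each live edge of the path by the directed path through leaf $y_j$ of its gadget. The result has at most $M$ edges. For random leaves, it contains each edge $e$ of $G_i$ with probability $c_e$.

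The test has one fragment for each edge of this path. If the $p$-th edge $e$ is live, its fragment is $X_e$, for the given seed, in copy number $p+\sigma \bmod M$. If $e$ is dead, its fragment is the pair of ends of its spare edge. The fragments lie in different components of the block. An edge set *passes* the test if its removal separates some fragment.

**Lemma 3** *In the YES case, an edge set of cost at most $2M$ passes every test. In the NO case, an edge set $F$ passes at most an $O(c(F)/(HM))$ fraction of the tests.*

**Proof:** In the YES case, take the cut of Lemma 2 in every copy, together with the spare edges of the dead edges that it cuts. The cost is at most $M+HM/H=2M$. The path of any test contains an edge whose ends are on opposite sides of the cut, and the fragment of this edge is separated.

In the NO case, let $F_j$ be the part of $F$ in copy $j$. The boundaries of the components of $G-F_j$ cost at most $2c(F_j)$ in total, and a separated group is split by one of these components. So Lemma 2 gives
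$$\sum_e c_e\Pr[F_j\text{ separates }X_e]\le O(k/H)\cdot c(F_j).$$
A random test uses a given live edge $e$ in copy $j$ with probability $c_e/(kM)$, independently of its seed. It uses the spare edge of a dead edge $e$ with probability at most $c_e$, which is $1/(HM)$ times the cost of that spare edge. A union bound completes the proof. ■

We need two known results.

**Theorem 3 ([18, 8])** *For every language in NP, there is a polynomial time reduction that maps an input of length $L$ to a set cover instance and a number $K$ with the following property. Inputs in the language give a cover of size at most $K$. For all other inputs, every cover has size $\Omega(K\log L)$.*

**Theorem 4 ([14])** *Given integers $Z,d$ and $\epsilon>0$, one can deterministically construct, in time polynomial in $Zd/\epsilon$, a subset of $[Z]^d$ that meets every product set $A_1\times\dots\times A_d$ of size at least $\epsilon Z^d$.*

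Let $Z$ be the number of tests. Pad the matching instance to a length $L=N^{2^{O(H)}}$ that exceeds both $Z$ and the size of a block. Apply Theorem 3 to the question of whether the padded instance has a partition into triples. Let the resulting set cover instance have universe $\mathcal U$ and sets $B_1,\dots,B_d$. Let $\mathcal H\subseteq[Z]^d$ be given by Theorem 4 with $\epsilon=1/(4|\mathcal U|)$.

The requirement cut instance has one block for each set $B_j$, and one group for each pair $(u,z)\in\mathcal U\times\mathcal H$. This group is the union, over all $j$ with $u\in B_j$, of the fragments of test $z_j$ in block $j$. Its requirement is the number of these fragments plus one. Joining the components in series by edges of cost zero gives a connected series-parallel graph with the same optimum.

In the YES case, use the edge set of Lemma 3 in the blocks of a cover of size at most $K$. Every group is satisfied, and the cost is at most $2MK$.

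In the NO case, let $F$ be feasible, and let $x_j$ be the fraction of tests that it passes in block $j$. For each $u\in\mathcal U$,
$$\prod_{j:\,u\in B_j}(1-x_j)<\frac1{4|\mathcal U|}.$$
Otherwise, some $z\in\mathcal H$ would select a failed test in every one of these blocks, and group $(u,z)$ would be unsatisfied.

Now choose each $B_j$ independently with probability $x_j$. The chosen sets form a cover with probability more than $3/4$. Their number is at most $2\sum_jx_j$ with probability at least $1/2$. Hence $\sum_jx_j=\Omega(K\log L)$, and Lemma 3 gives $c(F)=\Omega(HMK\log L)$.

Since $n,g\le L^{O(1)}$, the gap is $\Omega(H\log(ng))$. The two choices of $H$ from Section 2.2 now give our main result.

**Theorem 5** *For every constant $C$, requirement cut on series-parallel graphs is NP-hard to approximate within $C\log(ng)$. There is $c>0$ such that it has no polynomial time $c\log(ng)\cdot\log\log(ng)$ approximation on these graphs, unless NP has quasi-polynomial time algorithms.*

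## 3 Rooted cuts in minor-free graphs

From here on, $G$ is $K_h$-minor-free and constants may depend on $h$. In this section we fix a root $s$ and delete all edges of cost zero.

The plan has three steps. A set with a good ratio contains a well-connected subset whose ratio is nearly as good (Section 3.1). We precompute a short list of vertex sets (Section 3.2). The well-connected subset can send a constant fraction of its weight to one set on the list, and a linear program then recovers a good cut (Section 3.3).

### 3.1 Splitting into expanding sets

Fix vertex weights $\nu\ge0$. A set $U$ is *$\theta$-expanding* if $c(A,U\setminus A)\ge\theta\nu(A)$ for every $A\subseteq U$ with $\nu(A)\le\nu(U)/2$. The usual decompositions into expanding sets lose logarithmic factors [5, 6]. We avoid this loss by building a clique minor from successive cuts, in the spirit of Klein, Plotkin and Rao [12].

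**Claim 3** *Suppose a vertex set $P$ is connected and not $\theta$-expanding. Then $P$ is the disjoint union of non-empty connected sets $U$ and $L$ with $c(U,L)<\theta\nu(U)\le\theta\nu(L)$, such that every $A\subseteq U$ satisfies:*

1. *$c(A,L)\le\theta\nu(A)+c(A,U\setminus A)$;*
2. *if $c(A,P\setminus A)<\theta\nu(A)$, then $A$ has a neighbor in $L$.*

**Proof:** Call $A\subseteq P$ *sparse* if $c(A,P\setminus A)<\theta\nu(A)$ and $\nu(A)\le\nu(P)/2$. Call it a *candidate* if, in addition, $P\setminus A$ is connected.

A sparse set exists, and one of its components $A$ is sparse. If a component of $P\setminus A$ has at least half the weight of $P$, then its complement is a candidate. Otherwise, since $\nu(P\setminus A)\ge\nu(A)$, averaging shows that some component of $P\setminus A$ is a candidate.

Let $U$ be an inclusion-minimal candidate, and let $L=P\setminus U$. Some component of $U$ is sparse, and all components of $U$ are adjacent to $L$. So minimality forces $U$ to be connected.

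If property 1 fails, then it fails for a connected set $A$, and this set is adjacent to $L$. But then $c(U\setminus A,L\cup A)<\theta\nu(U)-\theta\nu(A)$, so $U\setminus A$ is a smaller candidate.

If property 2 fails for $A$, let $L'$ be the component of $P\setminus A$ that contains $L$. It contains all neighbors of $L$ in $P$, so it is larger than $L$. Every edge from $L'$ to $P\setminus L'$ ends in $A$, so $P\setminus L'$ is a smaller candidate. ■

**Lemma 4** *With $\phi=3^{-h}$, there is a partition of $V$ into $\phi$-expanding sets that costs at most $\nu(V)/2$.*

**Proof:** It suffices to find one non-empty $\phi$-expanding set $U$ with $\partial U\le\nu(U)/2$, since we can then delete it and repeat.

Let $\theta_i=3^{-i}/2$, and let $U_0$ be a component of the graph. As long as $U_{i-1}$ is not $\theta_i$-expanding, split it into $U_i$ and $L_i$ by Claim 3. Call $A\subseteq U_i$ *$i$-sparse* if $c(A,U_i\setminus A)<\theta_i\nu(A)$.

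Let $A$ be $i$-sparse with $i\ge1$. It has a neighbor in $L_i$, since otherwise property 2 would be violated. Property 1 gives $c(A,U_{i-1}\setminus A)<3\theta_i\nu(A)$, so $A$ is also $(i-1)$-sparse. By induction, $A$ is adjacent to each of $L_1,\dots,L_i$, and $\partial A<\nu(A)/2$.

For $i\ge1$, the set $U_i$ is $i$-sparse and $L_i$ is $(i-1)$-sparse. Hence $L_1,\dots,L_i,U_i$ are the branch sets of a $K_{i+1}$ minor. The process therefore stops with $i\le h-2$, and the last set $U_i$ is as required. ■

### 3.2 A partition for each scale

We use the weighted small-set expansion algorithm of Bansal et al.

**Theorem 6 ([2], Theorem 2.1 and Section 2.3)** *There are an integer $D=D(h)$ and a randomized polynomial time algorithm with the following guarantee. Given a $K_h$-minor-free graph, vertex weights $w$ and a bound $M\le w(V)/2$, it finds a set $S$ with $0<w(S)\le2M$ and*
$$\frac{\partial S}{w(S)}\le D\cdot\min\Big\{\frac{\partial S'}{w(S')}:0<w(S')\le M\Big\}.$$

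This algorithm fails with exponentially small probability. We condition on all of our polynomially many calls succeeding. The next proof uses an uncrossing step of the kind found in [20, 2].

**Lemma 5** *Let $a=8D$. For any $\lambda>0$, one can find in polynomial time a partition $\mathcal P_\lambda$ of $V$, with $\{s\}$ as a part, such that:*

1. *every part $C$ with at least two vertices has $\partial C\le a\lambda$;*
2. *for every $S\subseteq V\setminus\{s\}$ with $\partial S\le\lambda$, the edges inside $S$ that join different parts cost at most $a\lambda$.*

**Proof:** Round each cost up to a multiple of $\lambda/|E|$, and cap it at $9D\lambda$. A cut of cost at most $\lambda$ now costs at most $2\lambda$. An edge set of new cost at most $a\lambda$ contains no capped edge, so its original cost is also at most $a\lambda$. We use the new costs for the rest of the proof.

Start with the partition into singletons, and maintain property 1. For $v\ne s$, let $w(v)$ be the cost of the edges from $v$ to other parts. Give $s$ a weight so large that Theorem 6 never selects it.

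Suppose some $S^*\subseteq V\setminus\{s\}$ has $\partial S^*\le2\lambda$ and $w(S^*)>a\lambda$. Trying powers of two, we apply Theorem 6 with $M/2<w(S^*)\le M$. It returns a set $S$ with $\partial S\le a\lambda$ and $w(S)>4\partial S$. We show that any such set lets us improve the partition.

Remove from $S$ every part $C$ with $c(C\cap S,C\setminus S)>w(C\cap S)$, and call the result $S'$. Then $\partial S'\le\partial S$ and $w(S')\ge w(S)-\partial S$. Moreover, $\partial(C\setminus S')\le\partial C$ for every part $C$. So making $S'$ a new part preserves property 1.

The newly cut edges cost at most $\partial S$. The edges that cease to be cut cost at least $(w(S')-\partial S')/2>\partial S$. Thus the cost of the partition drops by at least $\lambda/|E|$. After $O(|E|^2)$ steps no set $S^*$ remains, which gives property 2. ■

### 3.3 A polynomial-size family of cuts

We need one more property of minor-free graphs.

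**Theorem 7 ([7])** *For all $h$ and $j$ there is $t$ such that the edges of any $K_h$-minor-free graph can be partitioned into $j$ classes so that deleting any one class leaves treewidth at most $t$.*

**Lemma 6** *There is a constant $\kappa>0$ with the following property. Suppose $U\subseteq V\setminus\{s\}$ is $\phi$-expanding, with $\partial U\le\lambda$ and $\nu(U)=\lambda/4$. Then there are a part $C\in\mathcal P_\lambda$ and supplies $y'\le\nu$ on $U$, of total $\kappa\lambda$, that can be routed to $C$ inside $G[U]$ with edge capacities $c$.*

**Proof:** In $G[U]$, contract the components of $G[U\cap C]$ for every $C\in\mathcal P_\lambda$. By Lemma 5, the edges of this minor cost at most $a\lambda$. By Theorem 7, we can delete a set $F$ of them with $c(F)\le\phi\lambda/16$ and leave treewidth at most a constant $t$. Removing a suitable bag of at most $t+1$ nodes then leaves components of weight at most $\nu(U)/2$. Let $Z\subseteq U$ be the union of these nodes.

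Consider a maximum flow in $G[U]$ from supplies $\phi\nu$ to $Z$. Its value is $\phi\nu(A)+c(A,U\setminus A)$ for some $A$ with $Z\subseteq A\subseteq U$. Applying expansion to each component of $G[U\setminus A]-F$ gives
$$\phi\nu(U\setminus A)\le c(A,U\setminus A)+2c(F).$$
So the flow has value at least $\phi\nu(U)-2c(F)\ge\phi\lambda/8$. Some node of the bag receives at least a $1/(t+1)$ fraction of it, and this node lies within one part $C$. We may take $\kappa=\phi/(8(t+1))$. ■

For $x\in[0,1]^V$, write $\|x\|=\sum_{uv\in E}c_{uv}|x_u-x_v|$ and $S_\theta=\{v:x_v\ge\theta\}$. Then $\|x\|=\int_0^1\partial S_\theta\,d\theta$.

For a part $C\neq\{s\}$ of $\mathcal P_\lambda$, let $Y(C,\lambda)$ be the polytope of vectors $y'\ge0$, of total $\kappa\lambda$, for which some $x\in[0,1]^V$ satisfies both of the following:

- $x_s=0$, $x=1$ on $C$, and $\|x\|\le(1+a)\lambda$;
- the supplies $y'$ can be routed to $C$ with edge capacities $c_{uv}\min\{x_u,x_v\}$.

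The supplies in Lemma 6 belong to $Y(C,\lambda)$, as witnessed by the indicator of $U\cup C$. (If $C$ is a singleton, it lies inside $U$.) Fix a positive rational constant $\gamma\le e^{-2(1+a)/\kappa}$.

**Lemma 7** *If $Y(C,\lambda)$ is non-empty, one can find in polynomial time a vector $\hat x\in[0,1]^V$ with $\hat x_s=0$ and $\|\hat x\|\le(1+a)\lambda/\gamma$, such that $y'\cdot\hat x\ge\kappa\lambda/2$ for all $y'\in Y(C,\lambda)$.*

**Proof:** First fix a single $y'$ with witness $x$. For $0<\theta\le1$, the supply outside $S_\theta$ must cross the boundary of $S_\theta$. So $y'(V\setminus S_\theta)\le\theta\,\partial S_\theta$. If $y'(V\setminus S_\gamma)>\kappa\lambda/2$, then
$$\|x\|>\frac{\kappa\lambda}2\int_\gamma^1\frac{d\theta}\theta\ge(1+a)\lambda,$$
a contradiction. Hence $\hat x=\min\{1,x/\gamma\}$ works for this $y'$.

By the minimax theorem, one vector $\hat x$ works for all $y'$. Both vectors range over polytopes with polynomial-size linear descriptions, so linear programming finds $\hat x$. ■

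Let $\lambda$ range over the powers of two between $\min_ec_e$ and $2c(E)$. Let $\mathcal F$ consist of the level sets $S_\theta$, $\theta>0$, of all the vectors $\hat x$ from Lemma 7, together with the components of $G$ that avoid $s$. Fix a constant $\alpha>2(1+a)/(\gamma\kappa)$.

Suppose weights $y\ge0$ satisfy $y(T)\le\partial T$ for all $T\in\mathcal F$, but $y(S)>\alpha\,\partial S$ for some $S\subseteq V\setminus\{s\}$. Apply Lemma 4 to $G[S]$ with $\nu=y/\alpha$. The boundaries of the parts in $G$ sum to less than $2\nu(S)$, so some part $U$ has $\partial U<2\nu(U)$. Here $\partial U>0$, because the components in $\mathcal F$ have no weight.

Choose $\lambda$ with $\partial U\le\lambda<2\partial U$. Scale $\nu$ down until $\nu(U)=\lambda/4$, which preserves expansion. Lemmas 6 and 7 give a vector $\hat x$ with $y\cdot\hat x\ge\alpha\kappa\lambda/2$. Integrating over the level sets of $\hat x$ gives $y\cdot\hat x\le\|\hat x\|\le(1+a)\lambda/\gamma$. This contradicts the choice of $\alpha$.

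The conclusion extends to *coverage functions* $w(T)=\sum_{i:X_i\cap T\ne\emptyset}w_i$ with $w_i\ge0$. Given $S$, place weight $w_i$ on one vertex of $X_i\cap S$, for each group that meets $S$. The resulting weights $y$ satisfy $y(S)=w(S)$, and $y(T)\le w(T)$ for all $T$. This proves the following.

**Theorem 8** *For each fixed $h$, there are a constant $\alpha(h)$ and a randomized polynomial time algorithm with the following guarantee, which holds except with exponentially small probability. Given a $K_h$-minor-free graph with costs and a root $s$, it finds a family $\mathcal F$ of subsets of $V\setminus\{s\}$. For every coverage function $w$, if $w(T)\le\partial T$ for all $T\in\mathcal F$, then $w(S)\le\alpha\,\partial S$ for all $S\subseteq V\setminus\{s\}$. In particular, the best member of $\mathcal F$ is an $\alpha$ approximation for any Steiner ratio instance rooted at $s$.*

## 4 Approximating requirement cut

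Fix $\epsilon\in[1/R,1/2]$, and discard all groups with $r_i\le1$. The case $OPT=0$ is trivial. Otherwise, by trying powers of two, we may assume that we know $B$ with $OPT\le B\le2\,OPT$. We first describe the fractional solutions that we can round, and then show how to find one.

### 4.1 Rounding

Fix an order on $V$. The *leader* of $X_i$ in a set $C$ is the first vertex of $X_i\cap C$. Given a partition $\mathcal Q_0$, the *anchors* of $X_i$ are its leaders in the parts that it meets. Let $k_i$ be their number, and let $\rho_i=r_i-k_i$.

Group $i$ is *active* if $\rho_i\ge\epsilon r_i$. Every other group already meets more than $(1-\epsilon)r_i$ parts. A vertex set is *useful* for $i$ if it meets $X_i$ and contains no anchor of $X_i$. For weights $z_T\ge0$ on non-empty vertex sets, the *load* of a vertex $v$ is $\sum_{T\ni v}z_T$.

**Lemma 8** *Suppose all loads are at most $1/16$, and the sets useful for an active group $i$ have total weight at least $16\rho_i$. Sample each set $T$ independently with probability $z_T$. Remove the boundaries of the sampled sets and the edges cut by $\mathcal Q_0$. Then $X_i$ meets at least $r_i$ components with probability at least $1/2$.*

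**Proof:** Let $m\ge16\rho_i\ge16$ be the useful weight, and mark one vertex of $X_i$ in each useful set. By Chebyshev's inequality, at least $m/2$ useful sets are sampled with probability at least $3/4$.

Call a sampled useful set *spoiled* if its marked vertex lies in another sampled set. The expected number of spoiled sets is at most $m/16$. So with probability at least $3/4$, there are at most $m/4$ of them.

With probability at least $1/2$, there are therefore at least $\rho_i$ unspoiled sets. Their marked vertices and the $k_i$ anchors lie in pairwise different components. ■

### 4.2 Finding a fractional solution

We use the round-or-cut method of Carr et al. [3], with approximate dual separation as in Carr and Vempala [4]. We also need low-diameter partitions.

**Theorem 9 ([12])** *There is a constant $\beta=\beta(h)$ with the following property. Given a $K_h$-minor-free graph, edge lengths $d\ge0$ and $\Delta>0$, one can find in polynomial time a partition of cost at most $\beta\sum_ec_ed_e/\Delta$ in which any two vertices of the same part are within $d$-distance $\Delta$ in the graph.*

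Let $d^*\in\{0,1\}^E$ be the indicator of an optimal solution.

**Lemma 9** *Given $d\ge0$ with $\sum_ec_ed_e\le2B$, one can find in polynomial time one of the following:*

1. *a partition $\mathcal Q_0$ of cost $O(B)$ and weights $z$ with $\sum_Tz_T\,\partial T=O(B\log(1/\epsilon))$, satisfying the hypotheses of Lemma 8 for all active groups;*
2. *a linear function $\Lambda$ with non-negative coefficients such that $\Lambda(d^*)>\Lambda(d)$.*

**Proof:** Let $\alpha=\alpha(h+1)$ and $\Delta_j=2^{-11-j}$. Let $J=O(\log(1/\epsilon))$ be the least positive integer with $\alpha\Delta_J\le2^{-10}\epsilon$. For $0\le j\le J$, let $\mathcal Q_j$ be the common refinement of the partitions from Theorem 9 for $\Delta_0,\dots,\Delta_j$. It costs at most $4\beta B/\Delta_j$. The *parent* of a part of $\mathcal Q_j$ is the part of $\mathcal Q_{j-1}$ containing it.

*Weights at coarse scales.* Let $z^1$ give weight $\Delta_{j-1}$ to each part of $\mathcal Q_j$, for $1\le j\le J$. Its loads are at most $2^{-10}$, and $\sum_Tz^1_T\,\partial T\le16\beta JB$.

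For each group $i$, consider the parts whose leader differs from the leader of their parent. For each such part, fix a $d$-shortest path between the two leaders. Let $\ell_i(\cdot)$ be the total length of these paths, viewed as a linear function of the edge lengths. Each such part is useful for $i$, so $z^1$ has useful weight at least $\ell_i(d)$.

*A property of the optimum.* Choose a center in each part $C\in\mathcal Q_J$. For $v\in C$, fix a $d$-shortest path from $v$ to the center, and let $p_v(\cdot)$ be its length. Thus $p_v(d)\le\Delta_J$. Let $\partial^\circ T$ be the cost of the edges leaving $T$ that are not cut by $\mathcal Q_J$.

A *piece* is a non-empty intersection of a part $C\in\mathcal Q_J$ with a component of the optimal solution that avoids the center of $C$. The pieces are disjoint, and their $\partial^\circ$ values sum to at most $2B$. Every vertex $v$ in a piece has $p_v(d^*)\ge1$.

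The paths defining $\ell_i$ link all leaders of $X_i$ in $\mathcal Q_J$ to the anchors. So these leaders occupy at most $k_i+\ell_i(d^*)$ optimal components. Within a part $C$, the number of components that meet $X_i\cap C$, other than that of the leader, is at most the number of pieces that meet $X_i\cap C$. Hence
$$\#\{\text{pieces meeting }X_i\}\ge\rho_i-\ell_i(d^*).\tag{1}$$

*Weights at fine scales.* We look for weights $z^2\ge0$ satisfying
$$
(P)\qquad
\begin{array}{ll}
\sum_{T:\,T\cap X_i\ne\emptyset}z^2_T\ge\rho_i-\ell_i(d)&\text{for all active }i,\\[2pt]
\sum_{T\ni v}z^2_T\le\alpha\Delta_J&\text{for all }v\in V,\\[2pt]
\sum_Tz^2_T\,\partial^\circ T\le2\alpha B.&
\end{array}
$$
By Farkas' lemma, $(P)$ is infeasible exactly when there are non-negative $w_i$ (for active $i$), $\mu_v$ and $\sigma$ such that
$$\sum_iw_i(\rho_i-\ell_i(d))\ge1+\alpha\big(\Delta_J\,\mu(V)+2\sigma B\big),\tag{2}$$
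$$w(T)\le\sigma\,\partial^\circ T+\mu(T)\qquad\text{for all }T\subseteq V.\tag{3}$$
Here $w(T)$ is the coverage function with weights $w_i$.

Run the ellipsoid method on this system. At a non-negative query point satisfying (2), form an auxiliary graph. Delete the edges cut by $\mathcal Q_J$, multiply the remaining costs by $\sigma$, and join each vertex $v$ to a new root by an edge of cost $\mu_v$. This graph is $K_{h+1}$-minor-free, and the right side of (3) is its cut function. Compute its family $\mathcal F$ by Theorem 8, and return a member that violates (3) if there is one.

Suppose first that some query has no violated member. Then (3) holds up to a factor $\alpha$ for every set, and in particular for every piece. Summing over the pieces and using (1),
$$\sum_iw_i(\rho_i-\ell_i(d^*))\le\alpha\Big(2\sigma B+\sum_v\mu_v\,p_v(d^*)\Big).$$
Put $\Lambda=\sum_iw_i\ell_i+\alpha\sum_v\mu_vp_v$. Together with (2), this gives
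$$\Lambda(d^*)\ge\sum_iw_i\rho_i-2\alpha\sigma B\ge\Lambda(d)+1,$$
which is the second outcome.

Otherwise, the ellipsoid method finds polynomially many constraints (3) that are inconsistent with (2). Then $(P)$ is feasible using only the corresponding sets, and we solve it for $z^2$. Each edge cut by $\mathcal Q_J$ leaves sets of total weight at most $2\alpha\Delta_J$. So $\sum_Tz^2_T\,\partial T\le2\alpha B+8\alpha\beta B$.

For an active group $i$, the sets containing an anchor have $z^2$-weight at most $k_i\alpha\Delta_J\le\rho_i/2$. Thus $z^1+z^2$ has useful weight at least $\rho_i/2$, and its loads are at most $2^{-9}$. The weights $z=32(z^1+z^2)$ give the first outcome. ■

The algorithm runs the ellipsoid method on the edge lengths. Consider the box of vectors $d'$ with $d^*_e\le d'_e\le d^*_e+B/c(E)$ for all $e$. It lies in $[0,3]^E$, and all its points cost at most $2B$.

A query $d$ with a negative entry, or with cost above $2B$, is separated from this box directly. For any other query, Lemma 9 either gives its first outcome or separates $d$ from the box. The box has volume $(B/c(E))^{|E|}$, so the first outcome occurs within polynomially many queries.

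Finally, perform the rounding of Lemma 8 independently $\lceil\log_2(8g)\rceil$ times, and take the union of the removed edges. With probability at least $7/8$, all active groups are satisfied. The expected cost is $O(B\log(1/\epsilon)\cdot\log g)$, so Markov's inequality yields the following.

**Theorem 10** *For each fixed $h$, there is a randomized polynomial time algorithm with the following guarantee. Given a requirement cut instance on a $K_h$-minor-free graph and $\epsilon\in[1/R,1/2]$, with probability at least $1/2$ it finds an edge set of cost $O(\log(1/\epsilon)\cdot\log g)\cdot OPT$ that breaks each $X_i$ into more than $(1-\epsilon)r_i$ components. In particular, on these graphs requirement cut has an $O(\log R\cdot\log g)$ approximation, and Steiner multicut has an $O(\log g)$ approximation.*

## 5 Conclusions

On minor-free graphs, a single logarithm suffices when the requirements are bounded, or when they may be missed by a constant fraction. Unless P = NP, it does not suffice for exact unbounded requirements, even on series-parallel graphs.

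The precise dependence on $R$ remains open. Theorem 5 leaves room for an $O(\log\log R\cdot\log g)$ approximation, whereas Theorem 10 pays $\log R$. Our constants also grow rapidly with $h$, and we do not know whether Steiner multicut has an $O(\log h\cdot\log g)$ approximation on $K_h$-minor-free graphs.
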